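# NP-Hardness of Properly Learning Four-State Evolutionary Trees Through Nested Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov models on trees are the standard description of the evolution of DNA, and they include hidden Markov models. Cryan, Goldberg and Goldberg showed that two-state models can be learned in polynomial time, and conjectured the same for any fixed number $k$ of states. The evidence against this conjecture has so far relied on the average-case hardness of parity with noise. In this paper, we prove that, for every $k\ge4$, the conjecture holds if and only if NP = RP. Moreover, it is NP-hard merely to find a tree that supports a $k$-state model within total variation distance $1-\exp(-n^{1-\delta})$ of the target, where $n$ is the number of leaves. This remains true when all marginal probabilities of the target are available exactly, a setting in which parity is easy. It follows that maximum likelihood tree reconstruction is hard to approximate even on data generated by the model itself. Our proof represents the hidden states by nested cones in dimension three.

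## 1 Introduction

Let $\mathcal T$ be a tree with $n$ labeled leaves whose internal nodes have degree three. A *$k$-state model* on $\mathcal T$ places a random variable with at most $k$ values at each node. The variable at a root is drawn first, and the others are generated by one stochastic matrix per edge. Only the leaves are observed, and we denote by $\mathcal M_k(\mathcal T)$ the set of distributions that they can have. In phylogenetics, the leaves are species, a sample is a site of their aligned sequences, and $k=4$ for DNA. A hidden Markov model (HMM), with matrices that may vary in time, is the special case where the internal nodes form a path.

*Proper learning* is the following problem. Given independent samples from $P\in\mathcal M_k(\mathcal T)$, with $\mathcal T$ unknown, find a tree $\mathcal T'$ and a model $Q$ such that
$$
Q\in\mathcal M_k(\mathcal T')\qquad\text{and}\qquad d_{TV}(P,Q)\le\epsilon. \tag{1.1}
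$$
The number $k$ is fixed. The running time should be polynomial in $n$, $1/\epsilon$ and the inverse of the failure probability.

The laws that are Markov on a tree are exactly those proportional to a product of nonnegative functions on its edges. We will use three consequences freely. The choice of the root is immaterial. Conditioning on an event at a leaf gives another $k$-state model. Finally, the marginal on a set $S$ of leaves is a $k$-state model on the induced tree $\mathcal T|_S$.

### 1.1 Geometric Interpretation of Hidden States

A hidden variable that separates two groups of leaves gives a nonnegative factorization of their joint probability matrix. When its number of states equals the rank of this matrix, it corresponds to a simplicial cone nested between two given cones; see, e.g., [7, 15]. Enlarging such a cone amounts to a change of basis with a nonnegative inverse [7]. The description of HMMs by polyhedral cones goes back to Heller [8].

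We will work with distributions that have rank three along *every* ordering of their binary leaves, so that linear algebra says nothing about the order. With four states, each node of the path defines an input cone and a larger output cone in $\mathbb R^3$, and all these cones must be nested. A one-dimensional section of the cones then grows along the path and acts as a clock. Some leaves advance the clock by a prescribed amount, while others can only be emitted at a prescribed time. Finding a tree thus becomes a scheduling problem.

### 1.2 Complexity of Learning Evolutionary Trees

Cryan, Goldberg and Goldberg [5] solved (1.1) in polynomial time for $k=2$, with no assumption on the matrices. They conjectured that this extends to general $k$; see also the discussion in [12, Section 1]. The main related results are the following.

⋄ **Nonsingular models.** Mossel and Roch [12] solved (1.1) for every fixed $k$ when the determinants of the matrices are bounded away from zero and one in absolute value, and no state is too rare.

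⋄ **Parity with noise.** Adapting a construction of Kearns et al. [10], they also showed that four-state HMMs can encode parity with noise [12, Section 1.3]. This is the closest earlier result. It applies to any hypothesis that can be evaluated efficiently, but it needs a cryptographic assumption that is not known to follow from NP ≠ RP. It also disappears when the learner can draw conditional samples [9]. With such samples, every HMM with a given order can be learned improperly [11].

⋄ **Arbitrary data.** Maximizing the likelihood is NP-hard for probabilistic automata [1] and for evolutionary trees [4, 14]. These reductions use data that need not come from the model, so they do not apply to (1.1). Indeed, [4, 14] already hold for two states, where (1.1) is easy.

⋄ **Other classes.** NP-hardness of proper learning originates with Pitt and Valiant [13] for Boolean concepts. Chickering, Heckerman and Meek [3] proved that structure learning for Bayesian networks stays NP-hard in the large-sample limit.

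### 1.3 Outline of the Paper

We show that (1.1) is NP-hard under randomized reductions for every $k\ge4$. To our knowledge, this was not known for any fixed $k$.

In Section 2, we introduce a family of distributions built from commuting matrices, and relate their four-state models to chains of cones.

In Section 3, we analyze two types of leaves, called weights and checkpoints.

In Section 4, we encode 3-Partition, and show that any tree that approximately fits the marginals on eight leaves displays a solution.

In Section 5, we derive the hardness of finding a tree (Theorem 3), the hardness of maximum likelihood (Corollary 1), and the equivalence of the conjecture with NP = RP (Theorem 4).

## 2 Commuting Leaves and Nested Cones

Points $z\in\mathbb R^3$ are row vectors, and inequalities between matrices are entrywise.

### 2.1 Triangular Cones

For $a\in\mathbb R$ and $b,\ell>0$, let
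$$
G(a,b,\ell)=\begin{pmatrix}1&a&-b\ell\\0&1&b\\0&0&1\end{pmatrix},
\qquad
G(a,b,\ell)^{-1}=\begin{pmatrix}1&-a&b(a+\ell)\\0&1&-b\\0&0&1\end{pmatrix}.
$$
The rows of $G(a,b,\ell)$ generate the *triangular cone*
$$
K(a,b,\ell)=\{z\mid z_1\ge0,\ \ z_2\ge az_1,\ \ z_3\ge b\,(z_2-(a+\ell)z_1)\}.
$$
Checking the three generators shows that
$$
b'\le b\ \text{ and }\ b\ell\le b'\ell'\quad\Longrightarrow\quad K(a,b,\ell)\subseteq K(a,b',\ell'). \tag{2.1}
$$

**Definition 1 (Width).** The width $|K|$ of a convex cone $K$ is the length of the interval $\{s\mid(1,s,0)\in K\}$.

The width is monotone under inclusion. For $K(a,b,\ell)$ the interval is $[a,a+\ell]$, so its width is $\ell$.

Fix two triangular cones $K_{\rm in}\subseteq K_{\rm out}$, with matrices $G_{\rm in}$ and $G_{\rm out}$. Our distributions have two *end leaves* $y,y'\in\{1,2,3\}$. The other leaves, called *items*, take values $x_i\in\{-1,1\}$. Item $i$ comes with a matrix
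$$
N_i=\begin{pmatrix}0&\alpha_i&0\\0&0&0\\0&0&\lambda_i\end{pmatrix},\qquad\alpha_i\ne0 .
$$
These matrices commute, and none of them is diagonalizable. For a set $S$ of items, define
$$
P_S(y,x,y')=\frac1Z\left[G_{\rm in}\Big(\prod_{i\in S}\frac{I+x_iN_i}{2}\Big)G_{\rm out}^{-1}\right]_{yy'}, \tag{2.2}
$$
where $Z$ is the sum of the entries of $G_{\rm in}G_{\rm out}^{-1}$. This matrix is nonnegative with unit diagonal, so $Z\ge3$.

Summing (2.2) over $x_i$ removes $i$ from $S$. Hence $P_S$ has total mass one, and it is a marginal of the function $P$ obtained by taking all the items. Nonnegativity of $P$ will be checked for our choice of parameters.

### 2.2 From Cones to Models and Back

**Definition 2 (Frame).** A frame is a pair $U\in\mathbb R^{3\times4}$, $V\in\mathbb R^{4\times3}$ with $UV=I$. Its input and output cones are
$$
K^-=\{z\mid zU\ge0\},\qquad K^+=\{\mu V\mid\mu\ge0\}.
$$
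The frame *carries* item $i$ if $N_i=U\operatorname{diag}(t)V$ for some $t\in[-1,1]^4$.

Since $z=(zU)V$, we always have $K^-\subseteq K^+$. A sequence of $p$ frames is *nested* if
$$
K_{\rm in}\subseteq K_1^-\subseteq K_1^+\subseteq K_2^-\subseteq\dots\subseteq K_p^+\subseteq K_{\rm out}. \tag{2.3}
$$

**Lemma 1.** *If the items, in some order, are carried by a nested sequence of frames, one for each item, then $P$ is the distribution of a four-state HMM.*

*Proof.* Number the items in this order, and let $t_i$ be the vector with which frame $i$ carries item $i$. Put $E_i(x_i)=\frac12(I+x_i\operatorname{diag}(t_i))$. Then $\frac12(I+x_iN_i)=U_iE_i(x_i)V_i$, so the matrix in (2.2) equals
$$
(G_{\rm in}U_1)\,E_1(x_1)\,(V_1U_2)\,E_2(x_2)\cdots E_p(x_p)\,(V_pG_{\rm out}^{-1}).
$$
By (2.3), the matrices $G_{\rm in}U_1$, $V_iU_{i+1}$ and $V_pG_{\rm out}^{-1}$ are nonnegative. As edge functions, they define a Markov chain $y,H_1,\dots,H_p,y'$ with normalizing constant $Z$. The diagonal of $E_i(x_i)$ gives the law of $x_i$ given $H_i$. Emitting $y$ and $y'$ from hidden copies of themselves yields an HMM. ∎

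The converse needs more care, because four states could hide a direction that a distribution of rank three does not reveal. Non-diagonalizability rules this out.

**Lemma 2.** *Let $U\in\mathbb R^{3\times s}$, $V\in\mathbb R^{s\times3}$ and a diagonal matrix $\Theta$ satisfy $UV=I$ and $U\Theta V=N_i$. Then*
$$
\begin{pmatrix}U\\U\Theta\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}V&\Theta V\end{pmatrix}
$$
*have rank at least four. In particular $s\ge4$, and if $s=4$ then no column of $U$ and no row of $V$ is zero.*

*Proof.* The matrix $U$ has rank three. If the first matrix had rank three, then $U\Theta=XU$ for some $X$, and multiplying by $V$ gives $X=N_i$. The nonzero columns of $U$ would then be eigenvectors of $N_i$ spanning $\mathbb R^3$, which is impossible. The second claim follows by transposition. ∎

**Lemma 3.** *Suppose that $P_S$, with $S\neq\emptyset$, is the leaf distribution of a Markov model on a tree. Let $H_1,\dots,H_p$ be the hidden variables on the path from $y$ to $y'$, and let $S_j$ be the set of items in the subtree branching off at $H_j$. Then each $H_j$ takes at least four values with positive probability.*

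*If each takes exactly four, there is a nested sequence of $p$ frames such that frame $j$ carries every item of $S_j$, and*
$$
z\prod_{i\in S_j}(I+x_iN_i)\in K_j^+\qquad\text{for all }z\in K_j^-\text{ and all }x\in\{-1,1\}^{S_j}. \tag{2.4}
$$

*Proof.* Discard the states of probability zero and set
$$
U_j=Z\,G_{\rm in}^{-1}\big[\Pr(y,H_j=h)\big]_{y,h},\qquad V_j=\big[\Pr(y'\mid H_j=h)\big]_{h,y'}\,G_{\rm out}.
$$
Given $H_j$, the variables $y$, $x_{S_j}$ and $y'$ are independent. Comparing their joint law with (2.2) gives
$$
U_j\operatorname{diag}\big(\Pr(x_{S_j}=x\mid H_j=h)\big)_h\,V_j=\prod_{i\in S_j}\frac{I+x_iN_i}{2}. \tag{2.5}
$$
Summing over $x$ gives $U_jV_j=I$. Multiplying by $x_i$ before summing gives $U_j\Theta_iV_j=N_i$, where $\Theta_i=\operatorname{diag}(\mathbb E[x_i\mid H_j=h])_h$. Lemma 2 proves the first claim.

Assume now that each $H_j$ takes four values. Then $(U_j,V_j)$ is a frame carrying the items of $S_j$, and (2.5) implies (2.4). By definition $G_{\rm in}U_1\ge0$ and $V_pG_{\rm out}^{-1}\ge0$, which are the two outer inclusions in (2.3).

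Let $M\ge0$ be the transition matrix from $H_j$ to $H_{j+1}$, so that $U_{j+1}=U_jM$ and $V_j=MV_{j+1}$. Pick $i\in S_j$ and $i'\in S_{j+1}$. The joint law of $y,x_i,x_{i'},y'$ gives
$$
\begin{pmatrix}U_j\\U_j\Theta_i\end{pmatrix}M\begin{pmatrix}V_{j+1}&\Theta_{i'}V_{j+1}\end{pmatrix}=\begin{pmatrix}I\\N_i\end{pmatrix}\begin{pmatrix}I&N_{i'}\end{pmatrix}.
$$
The right-hand side has rank three, while the two outer factors on the left have rank four by Lemma 2. Hence $M$ has rank three.

Write $M=XY$ with inner dimension three. Then $(U_jX)(YV_{j+1})=I$, so these two square matrices are inverses of each other. Therefore
$$
V_jU_{j+1}=X(YV_{j+1})(U_jX)Y=M\ge0,
$$
which means that $K_j^+\subseteq K_{j+1}^-$. ∎

## 3 Weights and Checkpoints

**Definition 3.** Item $i$ is a *weight of size* $w>0$ if $(\alpha_i,\lambda_i)=(w/2,0)$. It is a *checkpoint at time* $\tau>0$ if $(\alpha_i,\lambda_i)=(-\lambda\tau,\lambda)$ for some $0<\lambda<1$.

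We first construct a frame for each type. We then show that every frame affects the width in a similar way. The columns of $U$ are denoted $u_h$ and the rows of $V$ are denoted $v_h$.

**Lemma 4.** *Let $a\in\mathbb R$ and $b,\ell>0$.*

(i) *A weight of size $w$ is carried by a frame with*
$$
K^-=K(a,b,\ell),\qquad K^+\subseteq K(a-w/2,\ b,\ \ell+w).
$$

(ii) *A checkpoint at time $\tau$ is carried by a frame with*
$$
K^-=K(a,\ b,\ (1-\lambda)\tau),\qquad K^+=K(a-\lambda\tau,\ (1-\lambda)b,\ (1+\lambda)\tau).
$$

*Proof.* For (i), take
$$
\begin{array}{l|l|r}
u_h^T&v_h&t_h\\\hline
\frac12(1,0,0)&(1,\ a+w/2,\ -b\ell)&1\\
\frac12(1,0,0)&(1,\ a-w/2,\ -b\ell)&-1\\
(-a,1,0)&(0,1,b)&0\\
(b(a+\ell),\ -b,\ 1)&(0,0,1)&0
\end{array}
$$
For (ii), take
$$
\begin{array}{l|l|r}
u_h^T&v_h&t_h\\\hline
(1,0,0)&(1,\ a-\lambda\tau,\ -(1-\lambda^2)b\tau)&0\\
\frac12(-a,1,0)&(0,\ 1,\ (1+\lambda)b)&1\\
\frac12(2\lambda\tau-a,\ 1,\ 0)&(0,\ 1,\ (1-\lambda)b)&-1\\
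(b(a+(1-\lambda)\tau),\ -b,\ 1)&(0,0,1)&\lambda
\end{array}
$$
In both cases, direct multiplication gives $\sum_hu_hv_h=I$ and $\sum_ht_hu_hv_h=N_i$. The cones are read off from the tables. In (ii), the third row contributes a redundant inequality to $K^-$ and a redundant generator to $K^+$. ∎

**Lemma 5.** *In the nested sequence of Lemma 3, if $S_j$ consists of weights of total size $w$, then $|K_j^+|\ge|K_j^-|+w$.*

*Proof.* Apply (2.4) with all $x_i=1$, and then with all $x_i=-1$. If $(1,s,0)\in K_j^-$, then both points $(1,s\pm w/2,0)$ lie in $K_j^+$. The claim follows by convexity. ∎

The next lemma is the main step. It shows that a checkpoint can be emitted neither early nor late.

**Lemma 6.** *Let a frame with $K_{\rm in}\subseteq K^-$ and $K^+\subseteq K_{\rm out}$ carry a checkpoint at time $\tau$. Then*
$$
|K^-|<\tau<|K^+| .
$$
*Moreover, it carries no weight and no checkpoint at a different time.*

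*Proof.* Let $N$ be the matrix of the checkpoint, so that $\sum_hu_hv_h=I$ and $\sum_ht_hu_hv_h=N$. By Lemma 2, all $u_h$ and $v_h$ are nonzero.

We first determine their zero pattern. Let $i(h)$ be the position of the last nonzero entry of $u_h$, and $j(h)$ the position of the first nonzero entry of $v_h$. The matrices $G_{\rm in}$ and $G_{\rm out}^{-1}$ are upper triangular with unit diagonal. These positions and these entries are therefore the same for the nonnegative vectors $G_{\rm in}u_h$ and $v_hG_{\rm out}^{-1}$. In particular, the entries are positive.

The nonnegative matrices $G_{\rm in}u_hv_hG_{\rm out}^{-1}$ sum to an upper triangular matrix, so $i(h)\le j(h)$. Say that $h$ has *class* $c$ if $i(h)=j(h)=c$. Only states of class $c$ contribute to the diagonal entry $(c,c)$. Hence each class contains a state, and we number the states so that state $c$ has class $c$ for $c=1,2,3$. Two cases can be excluded for state 4.

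⋄ Suppose that $j(4)=3$. Then only states 1 and 2 contribute to the first two columns. From $N_{11}=N_{22}=0$ we get $t_1=t_2=0$. Hence $N_{12}=0$, a contradiction.

⋄ Suppose that $i(4)=1$. Then only states 2 and 3 contribute to the last two rows, so $t_2=0$ and $t_3=\lambda$. Now $N_{23}=0$ forces $(u_3)_2=0$, and then $I_{23}=0$ forces $(v_2)_3=0$. Thus $v_2$ is a positive multiple of $(0,1,0)$, which is not in $K_{\rm out}$, a contradiction.

It follows that state 4 has class 2. We rename the two states of this class $+$ and $-$. After rescaling each pair $(u_h,v_h)$ by reciprocal positive factors, the frame has the form
$$
\begin{aligned}
u_1^T&=(1,0,0), & v_1&=(1,\bar a,q),\\
u_\pm^T&=\pi_\pm(-a_\pm,1,0), & v_\pm&=(0,1,b_\pm),\\
u_3^T&=(f,-\bar b,1), & v_3&=(0,0,1).
\end{aligned}
$$
Here $\pi_\pm>0$, and $b_\pm>0$ because $v_\pm\in K_{\rm out}$. The identity $UV=I$ reads
$$
\pi_++\pi_-=1,\qquad\bar a=\sum_\pm\pi_\pm a_\pm,\qquad\bar b=\sum_\pm\pi_\pm b_\pm,\qquad q=\sum_\pm\pi_\pm a_\pm b_\pm-f. \tag{3.1}
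$$

Consider any item $(\alpha',\lambda')$ carried by this frame, with vector $t'$. The diagonal entries of its matrix give $t'_1=0$, $t'_3=\lambda'$ and $\pi_+t'_+=-\pi_-t'_-=:\kappa$. The entries $(1,2)$, $(2,3)$ and $(1,3)$ then give
$$
\alpha'=-\kappa(a_+-a_-),\qquad\lambda'\bar b=\kappa(b_+-b_-),\qquad\lambda'f=\kappa(a_+b_+-a_-b_-). \tag{3.2}
$$
Applied to the checkpoint itself, (3.2) shows that $b_+\ne b_-$, say $b_+>b_-$. It also gives
$$
\tau=\bar b\,\frac{a_+-a_-}{b_+-b_-},\qquad s^*:=\frac f{\bar b}=\frac{a_+b_+-a_-b_-}{b_+-b_-}. \tag{3.3}
$$
By (3.2) and (3.3), every item carried by the frame satisfies $\alpha'=-\tau\lambda'$. This proves the last claim.

It remains to compute the widths. By (3.3), we have $a_+>a_-$ and
$$
s^*-a_+=\tau b_-/\bar b,\qquad s^*-a_-=\tau b_+/\bar b .
$$
The point $(1,s,0)$ lies in $K^-$ if and only if $a_+\le s\le s^*$. Hence $|K^-|=\tau b_-/\bar b$. Next, (3.1) gives
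$$
q=\sum_\pm\pi_\pm b_\pm(a_\pm-s^*)=-\tau b_+b_-/\bar b .
$$
The generator $v_+$ is a nonnegative combination of $v_-$ and $v_3$. Hence $K^+=K(\bar a,\,b_-,\,\tau b_+/\bar b)$, and $|K^+|=\tau b_+/\bar b$. Since $b_-<\bar b<b_+$, the proof is complete. ∎

**Example 1.** For $a=0$, $b=1$, $\tau=2$ and $\lambda=\frac12$, Lemma 4(ii) gives
$$
U=\begin{pmatrix}1&0&1&1\\0&\frac12&\frac12&-1\\0&0&0&1\end{pmatrix},\qquad
V=\begin{pmatrix}1&-1&-\frac32\\0&1&\frac32\\0&1&\frac12\\0&0&1\end{pmatrix},\qquad
t=\left(0,1,-1,\tfrac12\right).
$$
The input and output cones cut the intervals $[0,1]$ and $[-1,2]$. Their widths, 1 and 3, lie on either side of $\tau$.

## 4 Reduction from 3-Partition

An instance of 3-Partition consists of integers $m\ge2$, $B$ and $w_1,\dots,w_{3m}$ with $B/4<w_i<B/2$ and $\sum_iw_i=mB$. A solution is a partition of the $w_i$ into $m$ groups of sum $B$. The problem is NP-complete even when the numbers are written in unary [6]. Cutting time into equal windows with tasks that cannot be moved is a classical device in scheduling reductions [6], and the checkpoints will play this role.

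In this section, we associate a distribution with each instance and prove the following properties.

⋄ If the instance has a solution, the distribution is that of a four-state HMM (Lemma 7).

⋄ A tree that fits all marginals on at most eight leaves displays a solution (Theorem 1).

⋄ The same holds if the fit has a sufficiently small inverse-polynomial error (Theorem 2).

### 4.1 Construction

Set
$$
\tau_j=1+j\left(B+\tfrac12\right)\quad(0\le j\le m),\qquad\lambda=\frac1{4m\tau_m},\qquad a^*=-\frac{mB}2-\lambda\sum_{j=1}^{m-1}\tau_j ,
$$
and
$$
K_{\rm in}=K(0,1,\tau_0),\qquad K_{\rm out}=K(a^*,\,1-m\lambda,\,\tau_m).
$$
The items are $3m$ weights of sizes $w_1,\dots,w_{3m}$, and $m-1$ checkpoints at times $\tau_1,\dots,\tau_{m-1}$ with parameter $\lambda$. Let $P$ be given by (2.2).

**Lemma 7.** *We have $K_{\rm in}\subseteq K_{\rm out}$, and $P$ is a probability distribution. If the instance has a solution, then $P$ is the distribution of a four-state HMM.*

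*Proof.* Suppose first that the weights are divided into $m$ groups of sum $B$. List group 1, checkpoint 1, group 2, checkpoint 2, and so on, ending with group $m$. Starting from $K_{\rm in}$, we apply Lemma 4 to the items in this order, and maintain a triangular cone that contains the latest output cone.

Before group $j$, this cone has width at most $(1+\lambda)\tau_{j-1}$. Since $\lambda\tau_m\le\frac14$, its width after group $j$ is at most
$$
(1+\lambda)\tau_{j-1}+B\ \le\ \tau_j-\tfrac14\ \le\ (1-\lambda)\tau_j .
$$
If $j<m$, we increase its parameter $\ell$ to $(1-\lambda)\tau_j$, which enlarges it by (2.1). Lemma 4(ii) then applies, and gives a cone of width $(1+\lambda)\tau_j$.

After the last group, the cone is $K(a^*,b,\ell)$ with
$$
b=(1-\lambda)^{m-1}\in[1-m\lambda,1],\qquad\ell\le\tau_m-\tfrac14=(1-m\lambda)\tau_m .
$$
It is contained in $K_{\rm out}$ by (2.1). The frames are therefore nested, and Lemma 1 applies.

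This argument also applies to $m$ weights of size $B$, with the same checkpoints and the same two cones. Hence $K_{\rm in}\subseteq K_{\rm out}$ for every instance. Moreover, up to a positive constant, (2.2) depends on the weights only through $\sum_iw_ix_i\in[-mB,mB]$, and it is affine in this sum. It is nonnegative at $\pm mB$ by the case of $m$ weights of size $B$. Hence it is always nonnegative. ∎

We now extend the construction to any $k\ge4$. Let $r=\lfloor k/4\rfloor$ and $r'=k-4r$. Draw a label $\Lambda$ uniformly from $\{1,\dots,r+r'\}$. If $\Lambda\le r$, draw $(y,x,y')$ from $P$. Otherwise, draw $x$ uniformly and put $y=y'=1$. The end leaves show $(\Lambda,y)$ and $(\Lambda,y')$, which take $3r+r'\le k$ values.

We call this distribution $P^{(k)}$, so that $P^{(4)}=P$. If the instance has a solution, then $P^{(k)}$ is the distribution of a $k$-state HMM, since storing the label requires $4r+r'=k$ states.

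From now on, the hypothesis is allowed $k'$ states, where $k'$ is a fixed integer with
$$
k\le k'<k+\tfrac16\lfloor k/4\rfloor. \tag{4.1}
$$
The choice $k'=k$ is always permitted.

### 4.2 Recovery of the Partition

Let $\mathcal T$ be any tree on the leaves of $P^{(k)}$. The *position* of an item is the node at which its subtree branches off the path from $y$ to $y'$. For $1\le j\le m$, let $\Gamma_j$ be the set of weights that have exactly $j-1$ checkpoints at strictly earlier positions. We say that $\mathcal T$ *displays a solution* if every $\Gamma_j$ has total size $B$. This can be checked in polynomial time.

**Theorem 1.** *Suppose that, for every nonempty set $S$ of at most six items, the marginal of $P^{(k)}$ on $S\cup\{y,y'\}$ belongs to $\mathcal M_{k'}(\mathcal T|_{S\cup\{y,y'\}})$. Then $\mathcal T$ displays a solution.*

*Proof.* Fix $S$ and a model for this marginal. Its path from $y$ to $y'$ has at most six hidden variables. Given any one of them, the two end leaves are independent, and both determine $\Lambda$. Hence each of these variables determines $\Lambda$, and its states are divided among the labels.

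Conditioning on a label at most $r$ gives a model for $P_S$. By Lemma 3, each such label uses at least four states at each node of the path. Each of the other labels uses at least one. At any node, at most $k'-k$ of the first $r$ labels can therefore use more than four states. Since $6(k'-k)<r$, one of these labels uses exactly four states at every node of the path.

Lemma 3 thus provides a nested sequence of frames for every such $S$. The order of the positions, including ties, is the same in the induced tree as in $\mathcal T$.

Take first for $S$ a checkpoint and one other item. By Lemma 6, their positions are different. If checkpoint $j$ precedes checkpoint $j'$, then Lemma 6 and (2.3) give $\tau_j<\tau_{j'}$. Hence the checkpoints appear in their natural order.

Now take for $S$ at most four weights from $\Gamma_j$, together with checkpoints $j-1$ and $j$ when these exist. Before the first of these weights, the width is at least $\tau_{j-1}$. This follows from Lemma 6 if $j>1$, and from $|K_{\rm in}|=\tau_0$ if $j=1$. Similarly, after the last of them the width is at most $\tau_j$. By Lemma 5, their total size is at most $\tau_j-\tau_{j-1}=B+\frac12$. Being an integer, it is at most $B$.

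Any four weights have total size larger than $B$. Hence $\Gamma_j$ has at most three elements, and its total size is at most $B$. The sizes of all the groups add up to $mB$, so each equals $B$. ∎

### 4.3 Robustness

Theorem 1 only involves marginals of bounded size. This allows us to pass from exact to approximate fit with a standard argument from real algebraic geometry.

**Lemma 8.** *There is a constant $C_0$, depending only on $k'$, with the following property. Let $\mathcal T$ have at most eight leaves. Let $D$ be a distribution on $\{1,\dots,k'\}$-valued leaves whose probabilities are rational, with denominators at most $H\ge2$. Then either $D\in\mathcal M_{k'}(\mathcal T)$, or $d_{TV}(D,Q)\ge H^{-C_0}$ for all $Q\in\mathcal M_{k'}(\mathcal T)$.*

*Proof.* There are finitely many such trees, so fix one. The set $\mathcal M_{k'}(\mathcal T)$ is the image of a product of simplices under a polynomial map. It is therefore compact, and the distance $d$ from $D$ to it is attained.

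Consider the statement "some $Q\in\mathcal M_{k'}(\mathcal T)$ satisfies $d_{TV}(D,Q)\le s$". By the Tarski–Seidenberg theorem [2], it is equivalent to a Boolean combination of sign conditions on a fixed finite family of integer polynomials in $(D,s)$.

For the given $D$, its truth value changes at $s=d$. Hence $d$ is a root of one of these polynomials that does not vanish identically in $s$. After clearing denominators, this polynomial has integer coefficients bounded by $H^{O(1)}$. Cauchy's root bound gives $d=0$ or $d\ge H^{-O(1)}$. ∎

**Theorem 2.** *There is an integer $C$, depending only on $k$ and $k'$, such that the following holds with $\eta=(mB)^{-C}$. If $\mathcal T$ does not display a solution, then*
$$
d_{TV}(P^{(k)},Q)\ge\eta\qquad\text{for all }Q\in\mathcal M_{k'}(\mathcal T).
$$

*Proof.* By Theorem 1, some marginal on the two end leaves and at most six items has no $k'$-state model on the induced tree. By (2.2), its probabilities are obtained by a bounded number of arithmetic operations from rationals whose numerators and denominators are $(mB)^{O(1)}$. Lemma 8 therefore applies with $H=(mB)^{O(1)}$. Taking marginals does not increase the total variation distance, and the claim follows. ∎

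## 5 Application to Learning

In this section, we amplify the gap of Theorem 2 and draw the consequences. Throughout, $k\ge4$, $k'$ satisfies (4.1), and $0<\delta<1$ is fixed.

### 5.1 Finding a Tree

We use the affinity $A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$, which satisfies the standard inequalities
$$
1-A\ \le\ d_{TV}\ \le\ \sqrt{1-A^2}. \tag{5.1}
$$
Let $P^*$ consist of $R$ independent copies of $P^{(k)}$ on disjoint sets of leaves. It has $n=R(4m+1)$ leaves. We choose $R$, polynomial in $mB$, so large that $R\eta^2/2>n^{1-\delta}$. A tree on these $n$ leaves is *good* if its restriction to at least one copy displays a solution.

**Lemma 9.** *If the instance has a solution, then $P^*$ is the distribution of a $k$-state HMM. If $\mathcal T$ is not good, then*
$$
A(P^*,Q)<\exp(-n^{1-\delta})\qquad\text{for all }Q\in\mathcal M_{k'}(\mathcal T).
$$

*Proof.* For the first claim, concatenate the HMMs of the copies, joining them by transition matrices with identical rows.

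For the second, condition $Q$ on any values of the first $j-1$ copies that have positive probability. The law of copy $j$ is then a $k'$-state model on the restriction of $\mathcal T$ to that copy. By Theorem 2 and (5.1), its affinity with $P^{(k)}$ is at most $e^{-\eta^2/2}$. Summing over the copies from the last to the first gives $A(P^*,Q)\le e^{-R\eta^2/2}$. ∎

**Theorem 3.** *Unless NP = RP, no randomized polynomial-time algorithm achieves the following. For every $k$-state HMM with $n$ leaves in unknown order and distribution $D$, it outputs with probability at least $\frac12$ a tree $\mathcal T$ such that*
$$
\min_{Q\in\mathcal M_{k'}(\mathcal T)}d_{TV}(D,Q)\le1-\exp(-n^{1-\delta}).
$$
*This holds even if the algorithm has access to samples, to samples conditioned on any partial assignment of the leaves, and to the exact probability of any partial assignment.*

*Proof.* Given an instance of 3-Partition in unary, run the algorithm on $D=P^*$ for its polynomial time bound. By (2.2), the probability of a partial assignment can be computed in polynomial time without knowing a solution. Samples and conditional samples can then be generated one leaf at a time, with exponentially small error. Accept if and only if the output is a good tree.

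If the instance has no solution, then no tree is good, and we never accept. If it has one, then $P^*$ is a valid target by Lemma 9. By the same lemma and (5.1), every successful output is good. Hence 3-Partition belongs to RP. ∎

In particular, it is hard to output the generating tree, or any other tree on which the target has a $k$-state model.

**Remark 1.** Unlike a parity, $P$ hides nothing in correlations of high order. Its marginals on three leaves give the matrices $G_{\rm in}G_{\rm out}^{-1}$ and $G_{\rm in}N_iG_{\rm out}^{-1}$, up to the common factor $Z$, and these determine $P$ through (2.2). The difficulty comes entirely from the nonnegativity of the transition matrices.

### 5.2 Maximum Likelihood

We need two standard facts about likelihoods; see [1, 10] for arguments of this type. First, if $X_1,\dots,X_N$ are independent samples from $D$, then Markov's inequality applied to the square root of the likelihood ratio gives
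$$
\Pr\Big(\prod_{j=1}^N\frac{Q(X_j)}{D(X_j)}\ge\theta^N\Big)\le\big(A(D,Q)/\sqrt\theta\big)^N\qquad(\theta>0). \tag{5.2}
$$
Second, the parameters can be rounded at little cost in likelihood.

**Lemma 10.** *Let $0<\gamma<1$ and $L=\lceil2k'n/\gamma\rceil$. Let $\mathcal G_\gamma$ be the set of $k'$-state models, over all trees with $n$ leaves, whose parameters are multiples of $1/L$. Then $\log|\mathcal G_\gamma|=O(n\log(n/\gamma))$. For every $k'$-state model $Q$ there is $\tilde Q\in\mathcal G_\gamma$ on the same tree with $\tilde Q\ge(1-\gamma)Q$.*

*Proof.* There are at most $(2n)^n$ trees, and each has $O(n)$ parameters. In every probability vector of $Q$, replace each entry $\rho$ by $\lceil(L-k')\rho\rceil/L$. The new entries sum to at most one, and we add the remainder to any one of them. Each parameter keeps at least a fraction $1-k'/L$ of its value. The probability of a configuration of all the nodes is a product of fewer than $2n$ parameters, which gives the claim. ∎

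**Corollary 1.** *Unless NP = RP, no randomized polynomial-time algorithm achieves the following. Given $n$ independent samples from any $k$-state HMM with $n$ leaves, it outputs with probability at least $\frac12$ a $k'$-state model whose log-likelihood per sample is at least that of the generating model minus $n^{1-\delta}$.*

*Proof.* Take $D=P^*$ for an instance with a solution. Suppose that a model with this likelihood exists on a tree that is not good. By Lemma 10, some $\tilde Q\in\mathcal G_{1/2}$ on that tree then satisfies the event in (5.2), with $N=n$ and $\theta=\frac12\exp(-n^{1-\delta})$. By Lemma 9 and a union bound, this has probability at most
$$
e^{O(n\log n)}\left(\sqrt2\,e^{-n^{1-\delta}/2}\right)^n=o(1).
$$
The algorithm therefore returns a good tree with probability $\frac12-o(1)$, and we conclude as in Theorem 3. ∎

### 5.3 The Conjecture of Cryan, Goldberg and Goldberg

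**Theorem 4.** *For every fixed $k\ge4$, $k$-state evolutionary trees can be properly learned in polynomial time if and only if NP = RP.*

*Proof.* Take $k'=k$. A proper learner, run with $\epsilon=\frac12$, performs the task of Theorem 3. Its existence therefore implies NP = RP.

Conversely, assume NP = RP and let $\gamma=\epsilon^2/4$. The likelihood of a given model can be computed exactly in polynomial time by dynamic programming on its tree. A maximizer of the likelihood over $\mathcal G_\gamma$ can thus be found with polynomially many NP queries, hence in randomized polynomial time.

By Lemma 10, this maximizer satisfies the event in (5.2) with $\theta=1-\gamma$, where $D$ is the target. By (5.1), a fixed $Q$ with $d_{TV}(D,Q)>\epsilon$ does so with probability at most
$$
\big(e^{-\epsilon^2/2}/\sqrt{1-\gamma}\big)^N\le e^{-N\epsilon^2/4}.
$$
A union bound over $\mathcal G_\gamma$ shows that $N=O\big(\epsilon^{-2}(n\log(n/\epsilon)+\log(1/\beta))\big)$ samples suffice to achieve (1.1) with failure probability $\beta$. ∎

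## 6 Conclusion and Further Research

We have determined the complexity of properly learning evolutionary trees with four or more states. The proof uses a family of commuting leaves whose four-state models correspond to chains of nested cones, and in which the width of the cones forces a schedule. It gives the following results.

⋄ For each $k\ge4$, polynomial-time proper learning is equivalent to NP = RP. The assumption behind the lower bound therefore cannot be weakened.

⋄ The hardness lies already in the choice of the tree. It persists with exact access to the distribution, for errors close to one, and for maximum likelihood on data drawn from the model.

Two questions remain open. The first is proper learning on an unknown tree for $k=3$. Our construction cannot reach this case, since every item needs four states by Lemma 2. The second is how many additional states make the problem tractable when the marginals can be queried. Condition (4.1) shows that about $k/24$ more are not enough, but our argument says nothing about hypotheses with many more states.

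## References

[1] N. Abe and M. K. Warmuth, *On the computational complexity of approximating distributions by probabilistic automata*, Machine Learning, 9 (1992).

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] D. M. Chickering, D. Heckerman and C. Meek, *Large-sample learning of Bayesian networks is NP-hard*, J. Mach. Learn. Res., 5 (2004).

[4] B. Chor and T. Tuller, *Finding a maximum likelihood tree is hard*, J. ACM, 53 (2006).

[5] M. Cryan, L. A. Goldberg and P. W. Goldberg, *Evolutionary trees can be learned in polynomial time in the two-state general Markov model*, SIAM J. Comput., 31 (2001).

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[7] N. Gillis, *Sparse and unique nonnegative matrix factorization through data preprocessing*, J. Mach. Learn. Res., 13 (2012).

[8] A. Heller, *On stochastic processes derived from Markov chains*, Ann. Math. Statist., 36 (1965).

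[9] S. M. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang, *Learning hidden Markov models using conditional samples*, in Proc. COLT, 2023.

[10] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie, *On the learnability of discrete distributions*, in Proc. STOC, 1994.

[11] A. Liu and A. Moitra, *Model stealing for any low-rank language model*, in Proc. STOC, 2025.

[12] E. Mossel and S. Roch, *Learning nonsingular phylogenies and hidden Markov models*, Ann. Appl. Probab., 16 (2006).

[13] L. Pitt and L. G. Valiant, *Computational limitations on learning from examples*, J. ACM, 35 (1988).

[14] S. Roch, *A short proof that phylogenetic tree reconstruction by maximum likelihood is hard*, IEEE/ACM Trans. Comput. Biol. Bioinform., 3 (2006).

[15] S. A. Vavasis, *On the complexity of nonnegative matrix factorization*, SIAM J. Optim., 20 (2009).
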